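\documentclass[preprint,authoryear]{elsarticle}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{assump}[lem]{Assumption}

\begin{document}
\begin{frontmatter}
\title{An elementary proof of the Gumbel limit for jump tests in processes with integral fractional part}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Bibinger and Sonntag showed that the largest locally standardized second-order increment of an integral fractional process has a Gumbel limit, which yields a test for jumps when the Hurst exponent is unknown. We give a short proof of their theorem for all Hurst exponents, powers and window sizes that it covers. Cutting off the moving average kernel of fractional Brownian motion makes distant increments independent. The maximum is then handled by a one-step recursion, and the standardization by moments of sums of independent variables. No limit theorem or moment inequality for dependent sequences is invoked. A pathwise argument of a few lines gives their consistency theorem as well, in an almost sure form.
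\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
This note is concerned with the asymptotic theory of a test for jumps in a fractional process observed at high frequency. The process is
\[X_t=\int_0^t\sigma_s\,dB^H_s+J_t\,,\]
with a fractional Brownian motion $B^H$ of unknown Hurst exponent $H\in(0,1)$, a volatility $\sigma$ and a jump component $J$.

For semimartingales, \cite{LM} proposed to divide each increment by a local volatility estimate and to compare the largest ratio with a Gumbel quantile. Their test is studied further by \cite{PW} and \cite{MF}, and is reviewed in \cite{B24}. \cite{BS} carried it over to the fractional model, using second-order increments and local power variations. Their main theorem is the Gumbel limit in the absence of jumps. A second theorem shows that the statistic diverges when there is a jump.

The only earlier proof of the Gumbel limit that we know is the one in \cite{BS}. It meets the dependence between increments twice. For the maximum, it invokes the limit theorem of \cite{Berman} for stationary Gaussian sequences. For the denominators, it invokes a Rosenthal-type inequality of \cite{MP} for stationary sequences, which in turn calls for covariance bounds for nonlinear functions of Gaussian variables.

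Our idea is to remove the long-range part of the dependence once, for both purposes. Second-order increments of $B^H$ form a moving average of white noise with a polynomially decaying kernel. If the kernel is cut off at lag $n^\delta$, where $n$ is the sample size, the uniform error is polynomially small, however small $\delta>0$ is. A Gumbel limit only notices errors of order $1/\sqrt{\log n}$. After the cut, each denominator splits into about $n^\delta$ sums of independent variables, and the distribution function of the maximum obeys, up to a small error, the same recursion as for independent variables. The one-sided and the two-sided statistic are treated together. Beyond elementary probability, we use only the facts with which the model is constructed: the moving average representation and H\"older continuity of $B^H$, and Young's estimate for the integral.

The individual devices are classical, and our contribution is their combination. We retain from \cite{BS} the plan of comparing the statistic with a Gaussian maximum, and the use of Young's estimate to freeze the volatility, which also appears in \cite{CNW}. Approximation by moving averages of finite range was used by Berman to prove central limit theorems for sojourn times, see the survey by \cite{Kratz}. Extremes under a fixed range of dependence go back to \cite{Watson}. Our Lemma \ref{lem:max}, in which the range grows, could also be deduced from the Poisson approximation of \cite{AGG}. We prove it directly by a recursion in the spirit of \cite{BoSp}. The exponent $(1-r)/(1+r)$ in that lemma is familiar from \cite{Berman} and \cite{Rootzen}.

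Section \ref{sec:model} describes the model and Section \ref{sec:tests} the statistics. The two theorems are stated in Section \ref{sec:results}, and Section \ref{sec:concl} contains concluding comments. The proofs follow in Section \ref{sec:proofs}.

\section{Model, assumptions, and testing problem}\label{sec:model}
\subsection{Observation model}
The setting is that of \cite{BS}. Fix $H\in(0,1)$, and let $(B^H_t)_{t\in[0,1]}$ be the continuous centred Gaussian process with covariance $\frac12(t^{2H}+s^{2H}-|t-s|^{2H})$. We observe $X=Y+J$ at the times $0,1/n,\ldots,1$. Here $J$ is c\`adl\`ag, and $Y_t=\int_0^t\sigma_s\,dB_s^H$ is a pathwise Riemann--Stieltjes integral. For any process $Z$, write
\[\Delta^{(1)}_{n,j}Z=Z_{j/n}-Z_{(j-1)/n}\,,\qquad \Delta^{(2)}_{n,j}Z=\Delta^{(1)}_{n,j}Z-\Delta^{(1)}_{n,j-1}Z\,.\]

\subsection{Testing problem}
The null hypothesis $H_0$ states that $J$ vanishes, so that $X=Y$. With $\Delta J_t=J_t-J_{t-}$, the one-sided and the two-sided alternative are the events
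\[\Omega_+=\{\Delta J_t>0\text{ for some }t\in(0,1]\}\,,\qquad \Omega_1=\{\Delta J_t\ne0\text{ for some }t\in(0,1]\}\,.\]

\subsection{Regularity assumptions}
\begin{assump}\label{ass:vol}
The volatility is strictly positive on $[0,1]$, and $|\sigma_t-\sigma_s|\le K|t-s|^\alpha$ for all $s,t\in[0,1]$, with constants $K$ and $\alpha\in(1-H,1]$.
\end{assump}
The volatility may be random and may depend on $B^H$ in any way. The second assumption is needed only under the alternative.
\begin{assump}\label{ass:jump}
For the power $p\in(0,1]$ used in the statistics, the sums $\sum_{j=1}^n|\Delta^{(1)}_{n,j}J|^p$ are almost surely bounded in $n$.
\end{assump}
We write $h_n\propto n^\beta$ if $h_n/n^\beta$ has a finite positive limit. The symbol $\|\cdot\|_q$ denotes the $L^q$-norm of a random variable or of a function on $\R$. Unless stated otherwise, the indices $i$ and $j$ range over $\{2,\ldots,n\}$.

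\section{Construction of the tests}\label{sec:tests}
Choose a power $p\in(0,1]$ and an integer window size $h_n$ with $2\le h_n\le n$. Let $C_p$ be the $p$-th absolute moment of the standard normal law. The statistics of \cite{BS} are
\begin{equation}\label{eq:stat}
T_n=\max_j\frac{\Delta^{(2)}_{n,j}X}{S_j}\,,\qquad R_n=\max_j\frac{|\Delta^{(2)}_{n,j}X|}{S_j}\,,\qquad
S_j=\Big(\frac1{h_nC_p}\sum_{i\in I_j}|\Delta^{(2)}_{n,i}X|^p\Big)^{1/p},
\end{equation}
where $I_j=\{(k-1)h_n+2,\ldots,kh_n\}$ for $(k-1)h_n\le j<kh_n$. We read $x/0$ as $+\infty$, $0$ or $-\infty$ according to the sign of $x$.

In the last, incomplete block this window reaches beyond the sample, so a convention is needed. One may use the last $h_n-1$ second-order increments, or reuse the preceding window. Our proofs cover both choices, and also rolling windows. They require only that the $I_j$ are deterministic and that
\begin{equation}\label{eq:window}
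I_j\subset\{2,\ldots,n\}\,,\qquad |I_j|=h_n-1\,,\qquad |i-j|\le 2h_n\ \text{ for all }i\in I_j\,.
\end{equation}
The proof of Theorem \ref{thm:null} is also the same if the last block is dropped, or if the model is continued beyond time $1$ and the last window is taken literally.

\section{Asymptotic properties of the tests}\label{sec:results}
\subsection{Limit distribution under the null hypothesis}
Set
\[a_n=\sqrt{2\log n}\,,\qquad b_n=a_n-\frac{\log\log n+\log(4\pi)}{2a_n}\,,\qquad c_n=a_{2n}\,,\qquad d_n=b_{2n}\,.\]
The following is Theorem 1 of \cite{BS}.
\begin{theo}\label{thm:null}
Let Assumption \ref{ass:vol} hold, let $p\in(0,1]$, and let $h_n\propto n^\beta$ with $0<\beta<1$. Under $H_0$, for every $x\in\R$,
\begin{enumerate}
\item[(i)] $\displaystyle\lim_{n\to\infty}\P\big(a_n(T_n-b_n)\le x\big)=\exp(-e^{-x})$,
\item[(ii)] $\displaystyle\lim_{n\to\infty}\P\big(c_n(R_n-d_n)\le x\big)=\exp(-e^{-x})$.
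\end{enumerate}
\end{theo}
Given $\alpha_0\in(0,1)$, the two tests reject $H_0$ when $a_n(T_n-b_n)$, respectively $c_n(R_n-d_n)$, is at least $-\log(-\log(1-\alpha_0))$. By Theorem \ref{thm:null}, both have asymptotic level $\alpha_0$.

\subsection{Consistency and rate under the alternative}
\begin{theo}\label{thm:alt}
Let Assumptions \ref{ass:vol} and \ref{ass:jump} hold, let $h_n\propto n^\beta$ with $pH\le\beta<1$, and let $0<\gamma<H$. Then, as $n\to\infty$,
\begin{enumerate}
\item[(i)] $n^{-\gamma}a_n(T_n-b_n)\to\infty$ almost surely on $\Omega_+$,
\item[(ii)] $n^{-\gamma}c_n(R_n-d_n)\to\infty$ almost surely on $\Omega_1$.
\end{enumerate}
\end{theo}
This contains Theorem 2 of \cite{BS}, which asserts divergence in probability for $pH<\beta<1$. In particular, both tests are consistent.

\section{Conclusion}\label{sec:concl}
The Gumbel limit rests on two features of the one-sided kernel of the second-order increments. Its polynomial decay permits the cut-off, and its mass on $(0,1)$ keeps all correlations away from $\pm1$. The autocovariances never have to be computed, and no distinction between rough and smooth paths arises. Consistency needs neither extreme value theory nor a consistent volatility estimate, but only a pathwise upper bound on the denominators.

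\section{Proofs}\label{sec:proofs}
We mostly suppress the dependence on $n$ and write $h=h_n$. Let $r\in[0,1)$, $\delta>0$ and $\ell=\lceil n^\delta\rceil$. An \emph{$(r,\delta)$-array} consists, for each $n$, of a centred Gaussian vector $(\eta_2,\ldots,\eta_n)$ with unit variances such that
\[|\E[\eta_i\eta_j]|\le r\ \text{ for }i\ne j\,,\qquad\text{and each $\eta_j$ is independent of }(\eta_i)_{i\le j-\ell}\,.\]
We first treat the maximum and the normalization for such arrays. Then we show that the rescaled observations are close to one.

A family of random variables, depending on $n$, is called \emph{negligible} if its largest absolute value is $\mathcal O_\P(n^{-\varepsilon})$ for some $\varepsilon>0$. For at most $n$ variables $V_j$, bounding the maximum of the $V_j^{2q}$ by their sum gives $\|\max_j|V_j|\|_{2q}\le n^{1/(2q)}\max_j\|V_j\|_{2q}$. Taking $q$ large, we see that $(V_j)$ is negligible if there is an $\varepsilon>0$ with
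\begin{equation}\label{eq:crit}
\max_j\|V_j\|_{2q}=\mathcal O(n^{-\varepsilon})\quad\text{for every fixed integer }q\ge1\,.
\end{equation}

\subsection{Groundwork on extreme values}
\begin{lem}\label{lem:max}
For an $(r,\delta)$-array with $\delta<(1-r)/(1+r)$, both $a_n(\max_j\eta_j-b_n)$ and $c_n(\max_j|\eta_j|-d_n)$ converge in distribution to the standard Gumbel law.
\end{lem}
\begin{proof}
Fix $x\in\R$. In the first case, put $u=b_n+x/a_n$ and $A_j=\{\eta_j>u\}$. In the second, put $u=d_n+x/c_n$ and $A_j=\{|\eta_j|>u\}$. In both cases $\theta=\P(A_j)$ satisfies $n\theta\to e^{-x}$. Indeed, in the first case
\[u^2/2=\log n+x-\tfrac12\log(4\pi\log n)+o(1)\qquad\text{and}\qquad\theta\sim\frac{e^{-u^2/2}}{u\sqrt{2\pi}}\,,\]
while in the second, $n$ is replaced by $2n$ and the tail probability is doubled.

Let $n$ be so large that $u>0$, and let $i\ne j$. On $A_i\cap A_j$, one of the four centred Gaussian variables $\pm\eta_i\pm\eta_j$ exceeds $2u$. Their variances are at most $2(1+r)$, so
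\[\P(A_i\cap A_j)\le4e^{-u^2/(1+r)}=n^{-2/(1+r)+o(1)}\,.\]

Let $N_j$ be the event that none of $A_2,\ldots,A_j$ occurs, which is the sure event for $j\le1$. Put $E_j=N_{j-\ell}\setminus N_{j-1}$. Since $A_j$ is independent of $N_{j-\ell}$, which is the disjoint union of $N_{j-1}$ and $E_j$,
\[\P(N_j)-(1-\theta)\P(N_{j-1})=\theta\,\P(N_{j-1})-\P(A_j\cap N_{j-1})=\P(A_j\cap E_j)-\theta\,\P(E_j)\,.\]
The event $E_j$ is covered by the $A_i$ with $j-\ell<i<j$. Hence the right-hand side has absolute value at most $\ell\,(4e^{-u^2/(1+r)}+\theta^2)$, which is $o(1/n)$ by the choice of $\delta$. Iterating from $\P(N_1)=1$ gives
\[\P(N_n)=(1-\theta)^{n-1}+o(1)\longrightarrow\exp(-e^{-x})\,.\qedhere\]
\end{proof}

\subsection{Asymptotic behaviour of the normalization}
\begin{lem}\label{lem:norm}
For an $(r,\delta)$-array and $h\propto n^\beta$ with $\delta<\beta/2$, the variables $(hC_p)^{-1}\sum_{i\in I_j}|\eta_i|^p-1$ are negligible.
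\end{lem}
\begin{proof}
As $|I_j|=h-1$, it suffices to consider $V_j=h^{-1}\sum_{i\in I_j}(|\eta_i|^p-C_p)$. Split the sum according to the residue of $i$ modulo $\ell$. Each of the $\ell$ parts is a sum of at most $h$ independent centred variables, whose common law is fixed and has all moments. Its $2q$-th moment is $\mathcal O(h^q)$, because in the expansion only products with at most $q$ distinct indices have nonzero mean. The triangle inequality gives $\max_j\|V_j\|_{2q}=\mathcal O(\ell h^{-1/2})=\mathcal O(n^{\delta-\beta/2})$, which is \eqref{eq:crit}.
\end{proof}

\subsection{Asymptotic behaviour of the test statistics}
We use two standard facts about the model.
\begin{enumerate}
\item[(F1)] Let $1-\alpha<\lambda<H$. By the Kolmogorov--Chentsov theorem, $B^H$ is almost surely $\lambda$-H\"older continuous. As $\alpha+\lambda>1$, the estimate of \cite{Young} applies. Thus there is an almost surely finite $\Lambda$ such that, for $0\le s\le t\le1$,
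\[|B^H_t-B^H_s|\le\Lambda(t-s)^\lambda\,,\qquad|Y_t-Y_s-\sigma_s(B^H_t-B^H_s)|\le\Lambda(t-s)^{\alpha+\lambda}\,.\]
\item[(F2)] Let $W$ be a two-sided Brownian motion. Put $f(x)=x^{H-1/2}$ for $x>0$, and $f(x)=0$ otherwise. Then $\int_\R(f(t-s)-f(-s))\,dW_s$, $t\ge0$, is a positive multiple of a fractional Brownian motion with Hurst exponent $H$, see \cite{MVN}.
\end{enumerate}
By self-similarity, the standard deviation $v>0$ of $n^H\Delta^{(2)}_{n,i}B^H$ depends only on $H$. Define
\[\xi_i=\frac{n^H\Delta^{(2)}_{n,i}B^H}{v}\,,\qquad D_{i,j}=\frac{n^H\Delta^{(2)}_{n,i}Y}{v\,\sigma_{j/n}}\,.\]

\begin{lem}\label{lem:approx}
Let Assumption \ref{ass:vol} hold, and let $h\propto n^\beta$ with $0<\beta<1$. There is an $r\in[0,1)$, depending only on $H$, with the following property. For every $\delta>0$, an extension of the probability space carries an $(r,\delta)$-array such that the variables $D_{i,j}-\eta_i$, $|i-j|\le2h$, are negligible.
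\end{lem}
\begin{proof}
\emph{Freezing the volatility.} Choose $\lambda\in(1-\alpha,H)$ with $H-\lambda<\alpha(1-\beta)$. Apply (F1) to the two first-order increments that make up $\Delta^{(2)}_{n,i}Y$. If $|i-j|\le2h$, their left endpoints $s$ satisfy $|\sigma_s-\sigma_{j/n}|\le K(3h/n)^\alpha$. Therefore
\[|D_{i,j}-\xi_i|\le\frac{2\Lambda n^{H-\lambda}}{v\min_t\sigma_t}\Big(n^{-\alpha}+K(3h/n)^\alpha\Big)=\mathcal O_\P\big(n^{H-\lambda-\alpha(1-\beta)}\big)\,,\]
so these differences are negligible.

\emph{Cutting off the kernel.} By (F2) and self-similarity, $(\xi_i)_i$ has the law of $(\int g(i-s)\,dW_s)_i$, where $g$ is the function $f(x)-2f(x-1)+f(x-2)$ rescaled to have $\|g\|_2=1$. We may assume that the two vectors are equal: extend the probability space and, for each $n$, draw $W$ from its conditional law given these integrals. Put
\[g_\ell=\frac{g\1_{(0,\ell]}}{\|g\1_{(0,\ell]}\|_2}\,,\qquad\eta_i=\int_\R g_\ell(i-s)\,dW_s\,.\]
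This is a centred Gaussian vector with unit variances. Since $\eta_j$ involves only the increments of $W$ on $[j-\ell,j]$, it is independent of $(\eta_i)_{i\le j-\ell}$. On $(0,1)$ we have $g_\ell\ge g>0$. For $i<j$, the Cauchy--Schwarz inequality thus gives
\[|\E[\eta_i\eta_j]|=\Big|\int_0^\infty g_\ell(x)g_\ell(x+j-i)\,dx\Big|\le\Big(\int_1^\infty g_\ell^2\Big)^{1/2}\le\Big(1-\int_0^1g^2\Big)^{1/2}=:r<1\,.\]
Hence $(\eta_i)$ is an $(r,\delta)$-array.

Finally, $g$ vanishes on $(-\infty,0]$. Bounding the second difference of $f$ by its second derivative shows that $g(x)=\mathcal O(x^{H-5/2})$ as $x\to\infty$. Consequently,
\[\|g-g_\ell\|_2\le\|g\1_{(\ell,\infty)}\|_2+\big(1-\|g\1_{(0,\ell]}\|_2\big)\le2\|g\1_{(\ell,\infty)}\|_2=\mathcal O(\ell^{H-2})=\mathcal O(n^{-\delta})\,.\]
The variables $\xi_i-\eta_i$ are centred Gaussian with standard deviation $\|g-g_\ell\|_2$. They satisfy \eqref{eq:crit} and are therefore negligible.
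\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
Take $r$ from Lemma \ref{lem:approx}, fix $0<\delta<\min\{\beta/2,(1-r)/(1+r)\}$, and let $(\eta_j)$ be the array from that lemma. Under $H_0$, multiplying the numerator and the denominator in \eqref{eq:stat} by $n^H/(v\sigma_{j/n})$ gives
\[\frac{\Delta^{(2)}_{n,j}X}{S_j}=D_{j,j}\,Q_j^{-1/p}\,,\qquad Q_j=\frac1{hC_p}\sum_{i\in I_j}|D_{i,j}|^p\,.\]
Since $\big||y|^p-|z|^p\big|\le|y-z|^p$, Lemmas \ref{lem:norm} and \ref{lem:approx}, together with \eqref{eq:window}, show that the $Q_j-1$ are negligible. With probability tending to one, all $Q_j$ thus lie in $[1/2,2]$, where $y\mapsto y^{-1/p}$ is bounded and Lipschitz continuous. On this event, with a constant $K_p$,
\[\big|D_{j,j}\,Q_j^{-1/p}-\eta_j\big|\le K_p\big(|D_{j,j}-\eta_j|+|\eta_j|\,|Q_j-1|\big)\,.\]
The right-hand side is negligible, because $\max_j|\eta_j|=\mathcal O_\P(\sqrt{\log n})$ by Lemma \ref{lem:max}. Hence $a_n(T_n-\max_j\eta_j)$ and $c_n(R_n-\max_j|\eta_j|)$ tend to zero in probability. Lemma \ref{lem:max} and Slutsky's lemma yield (i) and (ii).
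\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alt}]
Choose $\lambda$ with $\max\{\gamma,1-\alpha\}<\lambda<H$. Fix an outcome for which $\Lambda<\infty$ and the sums in Assumption \ref{ass:jump} are bounded. Constants may depend on this outcome. By (F1) and the boundedness of $\sigma$, we have $\max_i|\Delta^{(2)}_{n,i}Y|=\mathcal O(n^{-\lambda})$. Subadditivity of $|\cdot|^p$ and $\beta>p\lambda$ then give
\[C_p\max_jS_j^p\le\max_i|\Delta^{(2)}_{n,i}Y|^p+\frac2h\sum_{i=1}^n|\Delta^{(1)}_{n,i}J|^p=\mathcal O(n^{-p\lambda})\,.\]
Let $\tau\in(0,1]$ and $j_n=\lceil n\tau\rceil$, so that $(j_n-1)/n<\tau\le j_n/n$ and $2\le j_n\le n$ for large $n$. As $J$ is c\`adl\`ag and $Y$ is continuous, $\Delta^{(2)}_{n,j_n}X\to\Delta J_\tau$. If $\Delta J_\tau>0$, it follows that $T_n\ge cn^\lambda$ for some $c>0$ and all large $n$. If $\Delta J_\tau\ne0$, the same holds for $R_n$. Since $\lambda>\gamma$ and $b_n,d_n=\mathcal O(\sqrt{\log n})$, both claims follow.
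\end{proof}

\end{document}
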